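# Replicable Learning with Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicable learner returns the same hypothesis on two independent samples, provided that the two runs share a random seed. A class $\mathcal H$ of Littlestone dimension $d$ can be learned replicably from $\mathrm{poly}(d)$ samples. It can also be learned replicably with a seed of $\mathrm{poly}(d)$ bits. Hopkins and Moran (2025) asked whether one learner can achieve both. We show that the answer is no. There is a class of Littlestone dimension at most $d$ on which every replicable learner with a finite seed, of any length, needs $\Omega(4^d)$ samples.

We also identify the parameter responsible, which is the iterated logarithm $\log^*|\mathcal H|$. At constant accuracy, every finite class has a replicable agnostic learner that uses $O(d\log d)$ random bits and $\mathrm{poly}(d)\cdot(\log^*|\mathcal H|)^4$ samples. With a seed of that length, a quadratic dependence on $\log^*|\mathcal H|$ is necessary until $\log^*|\mathcal H|$ reaches $2^d$. The learner builds on a technique from list replicable reinforcement learning, in which a few random thresholds are shared by all decisions and the first acceptable option is always taken.

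## 1 Introduction

Replicability (Impagliazzo et al., 2022) asks that a second party, who has fresh data and the original random seed, obtain exactly the published output. This has two costs. The second party must collect enough samples, and the first party must publish the seed. The length of the seed is called the *certificate complexity* (Dixon et al., 2023).

In PAC learning, each cost is controlled by the Littlestone dimension $d$ of the class $\mathcal H$. Ghazi, Kumar and Manurangsi (2021) and Bun et al. (2023) gave replicable learners with $\mathrm{poly}(d)$ samples. These use correlated sampling, and their seeds grow with $|\mathcal H|$. Hopkins and Moran (2025) gave a learner with excess error $\alpha$ whose seed has $\mathrm{poly}(d)+O(\mathrm{VC}(\mathcal H)\log(1/\alpha))$ bits, whatever the size of the class. It uses $\exp(\mathrm{poly}(d))$ samples.

After stating that theorem, Hopkins and Moran ask whether $\mathrm{poly}(d,1/\alpha,\log(1/\beta))$ samples suffice while keeping the certificate complexity small. Here $\beta$ is the failure probability. We answer this question negatively, and we determine up to a polynomial how large a class must be for the obstruction to appear.

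**Theoretical Contributions.** Our first result is a learner whose seed length does not depend on $|\mathcal H|$, and whose sample complexity depends on it only through $\log^*|\mathcal H|$.

**Theorem 1.1 (Informal version of Theorem 6.1).** *Every finite class $\mathcal H$ of Littlestone dimension $d$ has a $\rho$-replicable agnostic learner with excess error $\alpha$ that uses*
$$O\Big(d\log\frac d\alpha+\log\frac1\rho\Big)\ \text{random bits}\qquad\text{and}\qquad \tilde O\Big(\frac{d^7\,(\log^*|\mathcal H|)^4}{\alpha^2\rho^2}\Big)\ \text{samples}.$$

The seed length is close to optimal. As $\beta\to0$, some classes need $\Omega(d)$ bits even with unlimited samples (Chase et al., 2024; Hopkins and Moran, 2025).

Our second result shows that the dependence on $\log^*|\mathcal H|$ cannot be removed. It holds for improper learners, for realizable distributions, and for error $1/3$.

**Theorem 1.2 (Informal version of Theorem D.1).** *For every $d$ and every $M\le\infty$ there is a class of $M$ hypotheses, with Littlestone dimension at most $d$, on which every replicable learner with a $b$-bit seed needs*
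$$\Omega\big(\min\{2^d,\ (\log^*M-\log^*b)_+\}^2\big)$$
*samples. For $M=\infty$, every finite seed requires $\Omega(4^d)$ samples.*

Thus no bound on the seed length in terms of $d$, however fast it grows, is compatible with subexponential sample complexity. At constant accuracy, the two theorems give a characterization: all classes of dimension $d$ and size $M$ can be learned replicably with $\mathrm{poly}(d)$ samples and $\mathrm{poly}(d)$ bits if and only if $\log^*M\le\mathrm{poly}(d)$.

## 2 Related Work

The closest work is that of Hopkins and Moran (2025), who relate certificate complexity to global stability (Bun, Livni and Moran, 2020). Global stability is equivalent to list replicability (Chase, Moran and Yehudayoff, 2023), and Blondal et al. (2025) also study its agnostic version. The topological lower bounds in this line constrain lists and seeds at every sample size. Other lower bounds constrain the sample size for every seed length (Larsen et al., 2026). Ours concerns a class on which either resource alone can be small. Chen et al. (2026) study the sample cost of small lists for a different task, the estimation of coin biases.

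Our algorithms start from Zhang, Chen, Pavan, Vinodchandran, Yang and Wang (2025). In tabular reinforcement learning, they take the first action within a random tolerance of the best, and they use the same tolerance at every state. This reduces the number of possible policies from exponential to polynomial. They also observe that thresholded reachable sets form a monotone chain. We use both ideas. A similar rule for choosing actions appears in the conservative planner of Li et al. (2024).

Several other tools are borrowed. The recursion on heavy paths in Section 5 comes from the private interior point algorithm of Kaplan et al. (2020); see also Bun et al. (2015) and Cohen et al. (2023). Impagliazzo et al. (2022) use a related recursion to compute a median replicably from samples, at a cost exponential in $\log^*$ of the domain size. What is new in Section 5 is that three thresholds make the output *exactly* invariant under small perturbations in total variation. We shorten a seed by the sampling argument of Newman (1991).

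The derived classes in Section 6 are a fractional variant of the irreducibility method of Ghazi, Golowich, Kumar and Manurangsi (2021). A similar descent through classes of smaller dimension gives realizable lists of size $(d+2)^d$. We know that argument from G. Zhang (2026, Section 25.3), who cites it as [BHLT26].

The lower bound uses the chromatic number of shift graphs, due to Erdős and Hajnal and familiar from Linial (1992). Haramaty and Sudan (2014) meet related graphs in compression without shared randomness. Alon et al. (2019) prove a $\log^*$ lower bound for private learning by Ramsey theory. Their hard classes have growing Littlestone dimension, whereas ours can have fixed dimension and arbitrary size.

## 3 Preliminaries

**Notations.** We write $[M]=\{0,\dots,M-1\}$, $[\infty]=\mathbb N$ and $x_+=\max\{x,0\}$. The logarithm $\log$ has base 2. The number $\log^*x$ counts how many applications of $\log$ bring $x$ to at most $1$, and $\log^*\infty=\infty$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

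For a finitely supported measure $\mu$ on $\mathbb N$, $|\mu|$ is its total mass, and $\|\cdot\|$ is the $\ell_1$ norm. The *span* of $\mu$ is the smallest interval containing its support. The measure $\mathrm{Trim}_\gamma\mu$ is obtained by deleting the lowest $\gamma$ units of mass and then the highest $\gamma$ units, splitting atoms if needed.

Given an integer $Q$, let $\mathrm{Grid}(a,a')$ be the uniform distribution on $\{a+(a'-a)q/Q:1\le q\le Q\}$. For every real $g$,
$$\Pr_{r\sim\mathrm{Grid}(a,a')}\big[|r-g|\le\eta\big]\le\frac{2\eta}{a'-a}+\frac1Q.\tag{1}$$

**PAC Learning.** The domain $\mathcal X$ and the class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ are countable. For a distribution $D$ on $\mathcal X\times\{0,1\}$, let $\mathrm{err}_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$ and $\mathrm{opt}_D=\inf_{h\in\mathcal H}\mathrm{err}_D(h)$. We call $D$ realizable if $\mathrm{opt}_D=0$. The empirical error on a sample $S$ is $\mathrm{err}_S$.

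We use the standard uniform convergence theorem. If $S$ has at least $C(\mathrm{VC}(\mathcal H)+\log(1/\beta))/\Delta^2$ examples, then with probability at least $1-\beta$, $|\mathrm{err}_S(h)-\mathrm{err}_D(h)|\le\Delta/2$ for all $h\in\mathcal H$.

**Littlestone Dimension.** Consider a complete binary tree whose internal nodes are labeled by points. Each root-to-leaf path assigns labels to the points on it. A class shatters the tree if every path agrees with some member of the class. The dimension $\mathrm{Ldim}$ is the largest depth of a shattered tree, and $\mathrm{Ldim}(\emptyset)=-1$. It equals the optimal online mistake bound (Littlestone, 1988) and is at least the VC dimension.

**Replicability.** A learner $\mathbb A$ with $n$ samples and $b$ bits maps a sample $S\sim D^n$ and a uniform seed $r\in\{0,1\}^b$ to a function $\mathbb A(S;r):\mathcal X\to\{0,1\}$. It is an *$(\alpha,\beta,\rho)$-replicable learner* if, for every $D$ and independent $S,S'\sim D^n$,
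$$\Pr[\mathrm{err}_D(\mathbb A(S;r))>\mathrm{opt}_D+\alpha]\le\beta\qquad\text{and}\qquad\Pr[\mathbb A(S;r)\ne\mathbb A(S';r)]\le\rho.$$
Our lower bound also allows unlimited private randomness, which the two runs do not share.

## 4 Overview of New Techniques

**From Learning to Selection.** The hypotheses within tolerance $r$ of the optimum form a chain as $r$ grows. To each set in the chain we attach a *core* of at most $N=2^{\tilde O(d)}$ accurate functions. For a random tolerance, the empirical core usually lies between two fixed sets $A^-\subseteq A^+$ of nearly equal size. It remains to select the same element from every set between $A^-$ and $A^+$.

There are two obvious rules. Taking the first element in a fixed order needs no further randomness. However, it is only guaranteed to work when $A^-=A^+$, and arranging this costs $\mathrm{poly}(N)$ samples. Taking the first element in a random order tolerates a small relative difference between the sets. However, the order must cover all $M$ possible outputs, so the seed grows with $M$.

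**The Robust Median.** Instead, we find a cut that splits every set between $A^-$ and $A^+$ at the same point and in a balanced way. We keep one part and repeat.

To find the cut, we reduce the universe from size $M$ to about $\log M$, and continue for $t=O(\log^*M)$ levels. Lifting an answer back through a level requires a choice between two endpoints of an interval. Treated separately, these choices give $2^t$ outcomes and use at least $t$ random bits, and $t$ may be exponential in $d$.

We show that each level has one number $\sigma_i$ that identifies a valid endpoint *for every answer the next level can return*. The $t$ choices are therefore non-adaptive. As in Zhang et al. (2025), one threshold then serves all of them, and only $t+1$ patterns of choices occur.

**The Lower Bound.** The hard class consists of the coordinate functions on sparse binary vectors. An example reveals a window of $k$ consecutive names from a hidden increasing sequence. With far fewer than $k^2$ examples, a learner cannot detect a shift of that sequence by one position.

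If the seed is short and there are many names, a coloring argument finds a long sequence of shifts on which one seed works and the outputs repeat periodically. One hypothesis is then accurate along the whole sequence. This is impossible, because $k$ shifts turn the negative examples into positive ones.

## 5 Robust Selection

Let $M$ be finite. Set $\ell_0=\max\{2,\lceil\log M\rceil\}$ and $\ell_{i+1}=\lceil\log(\ell_i+1)\rceil$. Let $t\ge1$ be the least positive index with $\ell_t=2$. Then $t=O(1+\log^*M)$. Put $\gamma=1/(12t)$.

*Level $i$* is the complete binary tree with leaves $[2^{\ell_i}]$. We identify each node with its interval of leaves and fix an order on the nodes. Leaves have height $0$. Let $\mathrm{ht}(x,z)$ be the height of the lowest common ancestor of leaves $x$ and $z$. This number is itself a leaf of level $i+1$.

For a probability measure $\mu$ on $[M]$, put $\mu_0=\mathrm{Trim}_{1/3}\mu$ and define the following objects recursively.

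- The *heavy path* of $\mu_i$ starts at the root and always enters the child of larger mass, with ties going left. Its node of height $j$ is $v_i(j)$, and its leaf is $z_i$.
- The measure $\mu_{i+1}$ is obtained by pushing $\mu_i$ forward under $x\mapsto\mathrm{ht}(x,z_i)$ and applying $\mathrm{Trim}_\gamma$.
- The *weight* of a leaf is its $\mu_i$-mass. The weight of an internal node is the smaller of the masses of its children. The largest weight at level $i$ is $W_i$.
- Let $L_i(j)$ and $R_i(j)$ be the $\mu_i$-mass strictly to the left and strictly to the right of $v_i(j)$. Define
$$\sigma_i=\min_{0\le j\le\ell_i}\max\{L_i(j),\ \gamma-R_i(j)\}.$$

None of these objects depends on a seed. For $i\le t$,
$$|\mu_i|=1/3-2\gamma i\ge1/6\ge2\gamma.\tag{2}$$
Level $t$ has four leaves, so $W_t\ge\gamma/2$. The following algorithm is therefore well defined.

**Algorithm 1: Robust Median**

1. **Input:** a probability measure $\mu$ on $[M]$.
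2. Draw independently $r_{\rm stop}\sim\mathrm{Grid}(\gamma/8,\gamma/4)$, $r_{\rm node}\sim\mathrm{Grid}(\gamma/16,\gamma/8)$ and $r_{\rm side}\sim\mathrm{Grid}(0,\gamma)$.
3. Let $I$ be the first level with $W_I\ge r_{\rm stop}$.
4. Take the first node of level $I$ with weight at least $r_{\rm node}$. If it is a leaf, call it $x_I$. Otherwise let $x_I$ be the largest leaf of its left child.
5. For $i=I-1,\dots,0$, let $x_i$ be the left endpoint of $v_i(x_{i+1}-1)$ if $\sigma_i\ge r_{\rm side}$, and its right endpoint otherwise.
6. **Return** $\mathrm{Med}(\mu;r)=x_0$, where $r$ denotes the three thresholds.

The first lemma says that the output is always an approximate median. The second says that most seeds give one output on a whole ball around $\mu$. The proofs for this section are in Appendix A.

**Lemma 5.1.** *For every $\mu$ and $r$, the output $x$ satisfies $\mu\{y\le x\}>1/3$ and $\mu\{y\ge x\}>1/3$.*

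**Lemma 5.2.** *For every $\mu$ and $\eta\ge0$, with $\nu$ ranging over probability measures on $[M]$,*
$$\Pr_r\big[\exists\nu:\ \|\nu-\mu\|\le\eta,\ \mathrm{Med}(\nu;r)\ne\mathrm{Med}(\mu;r)\big]\le C\,(t^2\eta+t/Q).$$

We use the median to select an element of a set.

**Algorithm 2: Robust Selection**

1. **Input:** a nonempty set $A\subseteq[M]$ with $|A|\le N$.
2. Repeat $T=\lceil\log_{3/2}N\rceil$ times, with fresh thresholds in each round:
   - Run Algorithm 1 on the uniform measure on $A$, obtaining $x$.
   - Split $A$ into the elements below $x$, equal to $x$ and above $x$, in that order.
   - Draw $r_{\rm part}\sim\mathrm{Grid}(0,1)$. Replace $A$ by the first part whose cumulative fraction of $A$ is at least $r_{\rm part}$.
3. **Return** the remaining element.

**Corollary 5.3.** *Let $M\le\infty$, $N\ge2$, $\rho\in(0,1)$ and $\tau=\min\{N,1+\log^*M\}$. There is a map $\mathrm{Sel}(A;r)\in A$, defined on nonempty $A\subseteq[M]$ with $|A|\le N$, whose seed has $O(\log(N/\rho))$ bits and which has the following property. If $\emptyset\ne A^-\subseteq A^+$, $|A^+|\le N$ and $\eta=1-|A^-|/|A^+|$, then*
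$$\Pr_r\big[\mathrm{Sel}(\cdot\,;r)\text{ is not constant on }\{A:A^-\subseteq A\subseteq A^+\}\big]\le C\tau^2\eta\log N+\rho/2.$$

## 6 Randomness-Efficient Replicable Learning Algorithm

Let $d\ge1$ be an upper bound on $\mathrm{Ldim}(\mathcal H)$, and let $\alpha,\beta,\rho\in(0,1/2]$. Put $\kappa=\alpha/(2d+2)$ and $N=\lceil(2/\kappa)^d\rceil$.

The *derived class* $V'$ of a class $V$ consists of the functions $f:\mathcal X\to\{0,1\}$ for which some finitely supported distribution $\lambda$ on $V\setminus\{f\}$ satisfies
$$\Pr_{h\sim\lambda}[h(x)\ne f(x)]\le\kappa\quad\text{for all }x\in\mathcal X.\tag{3}$$
For nonempty $V\subseteq\mathcal H$, let $\mathrm{core}(V)$ be the last nonempty class among $V,V',V'',\dots$. Appendix B shows that it exists and has at most $N$ elements. It also shows that all cores lie in one countable set of functions. We identify that set with $[M]$, where $\log^*M\le\log^*|\mathcal H|+2$. Let $\tau$ and $\mathrm{Sel}$ be as in Corollary 5.3.

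**Algorithm 3: Replicable Learner**

1. Let $J$ be the least power of two above $C\tau^2d\log^2N/\rho$, and put $\Delta=\alpha/(2J+4)$.
2. Draw a sample $S$ of size $n=\lceil C(\mathrm{VC}(\mathcal H)+\log(1/(\beta\rho)))/\Delta^2\rceil$.
3. Draw $j$ uniformly from $\{2,\dots,J+1\}$, and draw a seed $r$ for $\mathrm{Sel}$.
4. Set $\hat V=\{h\in\mathcal H:\mathrm{err}_S(h)\le\min_{h'\in\mathcal H}\mathrm{err}_S(h')+j\Delta\}$.
5. **Return** $\mathrm{Sel}(\mathrm{core}(\hat V);r)$.

The following theorem is proved in Appendix C.

**Theorem 6.1.** *Algorithm 3 is an $(\alpha,\beta,\rho)$-replicable learner for $\mathcal H$. It uses $O(d\log(d/\alpha)+\log(1/\rho))$ random bits and*
$$O\left(\frac{\tau^4\,d^6\log^4(d/\alpha)}{\alpha^2\rho^2}\Big(\mathrm{VC}(\mathcal H)+\log\frac1{\beta\rho}\Big)\right)$$
*samples, where $\tau\le\min\{\log^*|\mathcal H|+3,\ \lceil((4d+4)/\alpha)^d\rceil\}$.*

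## 7 Conclusion

Replicable learning of Littlestone classes cannot always be efficient in both samples and randomness. In the worst case, the sample cost of a short seed is polynomial in $\log^*|\mathcal H|$, and it can be exponential in the Littlestone dimension.

Our bounds match only up to a polynomial. The exponent of $\log^*|\mathcal H|$ lies between 2 and 4, and we have not optimized the power of $d$. Our learner is also improper, and we make no claim about its running time.

## Appendix A: Missing Proofs in Section 5

**Lemma A.1.** *We have $\|\mathrm{Trim}_\gamma\mu-\mathrm{Trim}_\gamma\nu\|\le\|\mu-\nu\|$. If $x$ lies in the span of $\mathrm{Trim}_\gamma\mu$, then $\mu\{y\le x\}>\gamma$ and $\mu\{y\ge x\}>\gamma$.*

*Proof.* Deleting the lowest $\gamma$ units of mass gives the measure
$$B\mu(x)=\min\{\mu(x),\ (\mu\{y\le x\}-\gamma)_+\}.\tag{4}$$
The map $B$ is monotone, and $|B\mu|=(|\mu|-\gamma)_+$. Let $\xi$ be the pointwise minimum of $\mu$ and $\nu$. Then
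$$\|B\mu-B\nu\|\le(|B\mu|-|B\xi|)+(|B\nu|-|B\xi|)\le|\mu|+|\nu|-2|\xi|=\|\mu-\nu\|.$$
Deletion from the top is symmetric. For the second claim, some mass at or below $x$ survives the lower deletion, and some mass at or above $x$ survives the upper deletion. ∎

*Proof of Lemma 5.1.* We show by downward induction that $x_i$ is well defined and lies in the span of $\mu_i$. Lemma A.1 applied to $\mu_0$ then gives the claim. The statement holds for $i=I$ because the chosen node has positive weight.

Let $i<I$, and suppose that $x_{i+1}$ lies in the span of $\mu_{i+1}$. Then $x_{i+1}\le\ell_i$, and Lemma A.1 gives
$$\mu_i(v_i(x_{i+1}))>\gamma,\qquad\mu_i\{x:\mathrm{ht}(x,z_i)\ge x_{i+1}\}>\gamma.\tag{5}$$
Every leaf has mass at most $W_i<\gamma/4$, so $x_{i+1}\ge1$. Put $j=x_{i+1}-1$. The second inequality in (5) says that $L_i(j)+R_i(j)>\gamma$.

The node $v_i(j)$ has positive mass, since it is on the heavy path. It therefore suffices to find positive mass beyond the chosen endpoint.

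- Suppose $\sigma_i\ge r_{\rm side}$. Then $L_i(j)=\max\{L_i(j),\gamma-R_i(j)\}\ge\sigma_i>0$.
- Suppose $\sigma_i<r_{\rm side}\le\gamma$. Then some $j^*$ has $L_i(j^*)<\gamma$ and $R_i(j^*)>0$. Both $L_i$ and $R_i$ are non-increasing. If $j\le j^*$, then $R_i(j)\ge R_i(j^*)>0$. If $j>j^*$, then $L_i(j)<\gamma$, and again $R_i(j)>0$. ∎

In the next lemma, primes mark the objects computed from $\nu$. Let $I^*\le t$ be the first level with $W_{I^*}\ge\gamma/4$. It depends only on $\mu$, and $I\le I^*$ for every seed.

**Lemma A.2.** *Suppose $\|\mu-\nu\|\le\eta\le\gamma/32$. Then $\|\mu_i-\nu_i\|\le\eta$ for all $i\le I^*$. For $i<I^*$, the lowest common node $u_i$ of the two heavy paths has mass at most $\gamma$ under both $\mu_i$ and $\nu_i$, and $|\sigma_i-\sigma_i'|\le\eta$.*

*Proof.* Lemma A.1 gives $\|\mu_0-\nu_0\|\le\eta$. Suppose that $\|\mu_i-\nu_i\|\le\eta$ and $i<I^*$.

If $u_i$ is a leaf, then $\mu_i(u_i)<\gamma/4$. Otherwise the path of $\mu_i$ enters a child $a$ of $u_i$, and the path of $\nu_i$ enters the other child $a'$. Then $\mu_i(a')\le W_i<\gamma/4$. Since $\nu_i(a')\ge\nu_i(a)$, we also have $\mu_i(a)-\mu_i(a')\le\eta$. In both cases $\mu_i(u_i)\le\gamma/2+\eta$, and hence $\nu_i(u_i)\le\gamma/2+2\eta\le\gamma$.

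Let $j_0$ be the height of $u_i$. Push $\nu_i$ forward under $\mathrm{ht}(\cdot,z_i)$ and under $\mathrm{ht}(\cdot,z_i')$. The two resulting measures agree above $j_0$. Both put total mass $\nu_i(u_i)\le\gamma$ on $\{0,\dots,j_0\}$. By (4), they coincide after trimming. So $\mu_{i+1}$ and $\nu_{i+1}$ arise from $\mu_i$ and $\nu_i$ by the *same* pushforward, followed by trimming. Neither operation increases distance, so $\|\mu_{i+1}-\nu_{i+1}\|\le\eta$.

Finally, for $j\le j_0$, (2) gives $L_i(j)+R_i(j)\ge2\gamma-\mu_i(u_i)\ge\gamma$. For these $j$, the term in the definition of $\sigma_i$ equals $L_i(j)$, which is smallest at $j=j_0$. The minimum defining $\sigma_i$ can thus be restricted to $j\ge j_0$. The same holds for $\sigma_i'$. On that range the two paths coincide, so corresponding terms differ by at most $\eta$. ∎

*Proof of Lemma 5.2.* The bound is trivial if $\eta>\gamma/32$, so assume otherwise. Call the seed *bad* if one of the following holds.

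1. The threshold $r_{\rm stop}$ is within $\eta$ of $W_i$ for some $i\le I^*$.
2. The threshold $r_{\rm node}$ is within $\eta$ of the weight of some node of level $I$.
3. The threshold $r_{\rm side}$ is within $\eta$ of $\sigma_i$ for some $i<I^*$.

These conditions involve only $\mu$ and the seed.

Only nodes of weight at least $\gamma/32$ matter in the second condition. At most $32/\gamma$ of them are leaves. The others are branching nodes of the subtree formed by all nodes of mass at least $\gamma/32$. The terminal nodes of that subtree are disjoint, so there are at most $32/\gamma$ of them, and there are fewer branching nodes. Each condition thus involves $O(t)$ values. Since $I$ is independent of $r_{\rm node}$, (1) bounds the probability of a bad seed by
$$O(t)\cdot(\eta/\gamma+1/Q)=O(t^2\eta+t/Q).$$

Now fix a seed that is not bad, and any $\nu$ with $\|\nu-\mu\|\le\eta$. By Lemma A.2, weights at levels up to $I^*$ differ by at most $\eta$. Hence the two runs choose the same $I$ and the same $x_I$.

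Suppose they have the same $x_{i+1}$, where $i<I$. By (5), $\mu_i(v_i(x_{i+1}))>\gamma\ge\mu_i(u_i)$. So $x_{i+1}-1$ is at least the height of $u_i$, and $v_i(x_{i+1}-1)$ lies on both heavy paths. The numbers $\sigma_i$ and $\sigma_i'$ lie on the same side of $r_{\rm side}$. The runs therefore have the same $x_i$, and by induction the same $x_0$. ∎

*Proof of Corollary 5.3.* If $\tau=N$, let $\mathrm{Sel}(A)=\min A$. This can fail only when $A^-\ne A^+$. In that case $\eta\ge1/N$, and the bound is trivial. So assume $\tau<N$. Then $M$ is finite and $t=O(\tau)$.

*Fresh thresholds.* Each round of Algorithm 2 keeps a nonempty part. By Lemma 5.1, that part is a singleton or has less than $2/3$ of the elements. A single element therefore remains after $T$ rounds.

Let $A_0=A^+,A_1,\dots,A_T$ be the sets in the run on $A^+$, and put $\eta_i=|A_i\setminus A^-|/|A_i|$. Each of the three parts is chosen with probability within $1/Q$ of its fraction. Hence $\mathbb E[\eta_{i+1}\mid A_i]\le\eta_i+3/Q$, and $\mathbb E\eta_i\le\eta+3T/Q$.

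Call round $i$ *unstable* if some nonempty $A'$ with $A^-\cap A_i\subseteq A'\subseteq A_i$ gives a different cut, or a different choice of part, under that round's thresholds. The uniform measures on $A'$ and $A_i$ are at distance at most $2\eta_i$. For a common cut, their cumulative fractions differ by at most $\eta_i$. By Lemma 5.2 and (1), the round is unstable with conditional probability at most $C(t^2\eta_i+t/Q)$. Summing over rounds,
$$\Pr[\text{some round is unstable}]\le Ct^2T\eta+Ct^2T^2/Q.\tag{6}$$
Choose $Q=O(t^2T^2/\rho)$ so that the last term is at most $\rho/4$.

If no round is unstable, then the run on any $A$ between $A^-$ and $A^+$ holds the nonempty set $A\cap A_i$ after $i$ rounds. All these runs return the element of $A_T$.

*Shortening the seed.* Each $A_i$ is an interval of $A^+$, and is determined by the ranks of its two endpoints in $A^+$. The event in (6) is therefore recognized by an automaton with at most $N^2$ ordinary states and one absorbing accepting state. The automaton reads $T$ letters from an alphabet of size $Q^4$. Whatever $M$ is, there are at most $(N^2+1)^{N^2Q^4+1}$ such automata.

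Draw $s$ words of length $T$ independently and uniformly. By Hoeffding's inequality, the fraction accepted by a fixed automaton exceeds its acceptance probability by more than $\rho/4$ with probability at most $e^{-s\rho^2/8}$. Let $s$ be the least power of two above $8\rho^{-2}(N^2Q^4+1)\ln(N^2+1)$. By a union bound, some list of $s$ words works for all the automata.

Fix such a list, and let $\mathrm{Sel}$ run Algorithm 2 on a uniformly chosen word from it. The failure probability is at most $Ct^2T\eta+\rho/2$. The seed has $\log s=O(\log(N/\rho))$ bits, because $t=O(N)$. ∎

## Appendix B: Structural Properties of Derived Classes

**Lemma B.1.** *Let $V$ be a nonempty class with $m=\mathrm{Ldim}(V)\le d$.*

1. *If $U\subseteq V$, then $U'\subseteq V'$.*
2. *$\mathrm{Ldim}(V')\le m-1$.*
3. *If $V'=\emptyset$, then $|V|\le(2/\kappa)^m$.*
4. *For every $D$ and $f\in V'$, $\mathrm{err}_D(f)\le\sup_{h\in V}\mathrm{err}_D(h)+\kappa$.*

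*Proof.* Part 1 is immediate. Part 4 follows by averaging (3) over $D$.

For part 2, suppose that $V'$ shatters a tree of depth $m$. For each path, choose $f\in V'$ that agrees with it, and let $\lambda$ be as in (3). The members of $V$ that agree with the path have $\lambda$-mass at least $1-m\kappa>\kappa$. Each single $h\ne f$ has mass at most $\kappa$, because it differs from $f$ somewhere. So two distinct members of $V$ agree with the path, and a point where they differ extends it. Then $V$ shatters a tree of depth $m+1$, which is a contradiction.

For part 3, it suffices by part 1 to consider finite $V$. We use induction on $m$. The case $|V|=1$, which includes $m=0$, is clear. Otherwise let $f$ be a pointwise majority of $V$. The uniform distribution on $V\setminus\{f\}$ violates (3) at some $x$. Hence each label of $x$ is taken by more than $\kappa(|V|-1)\ge\kappa|V|/2$ members of $V$. One of these two subclasses has dimension at most $m-1$, and its derived class is empty. Thus $\kappa|V|/2\le(2/\kappa)^{m-1}$. ∎

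Let $\mathrm{rank}(V)$ be the number of derivations that lead from $V$ to $\mathrm{core}(V)$. By Lemma B.1, every nonempty $V\subseteq\mathcal H$ has $\mathrm{rank}(V)\le d$ and $|\mathrm{core}(V)|\le N$.

Since $\kappa<1/2$, every member of $V'$ is a weighted majority of finitely many members of $V$. Every member of a core is therefore a Boolean combination of finitely many members of $\mathcal H$. There are countably many such combinations, and at most $2^{2^{|\mathcal H|}}$ when $\mathcal H$ is finite. This justifies the choice of $M$ in Section 6.

Define
$$\Psi(V)=(1+\ln N)\,\mathrm{rank}(V)+\ln|\mathrm{core}(V)|\ \in\ [0,(d+1)(1+\ln N)].$$

**Corollary B.2.** *Let $\emptyset\ne V^-\subseteq V\subseteq V^+\subseteq\mathcal H$ and $g=\Psi(V^+)-\Psi(V^-)$. Then $g\ge0$. If $g<1$, then*
$$\mathrm{core}(V^-)\subseteq\mathrm{core}(V)\subseteq\mathrm{core}(V^+)\qquad\text{and}\qquad1-\frac{|\mathrm{core}(V^-)|}{|\mathrm{core}(V^+)|}\le g.$$

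*Proof.* By part 1 of Lemma B.1, rank is monotone, and nested classes of equal rank have nested cores. If the ranks of $V^-$ and $V^+$ differ, then $g\ge(1+\ln N)-\ln N=1$. Otherwise all three ranks are equal, and the ratio of the core sizes is $e^{-g}\in[1-g,1]$. ∎

## Appendix C: Missing Proofs in Section 6

*Proof of Theorem 6.1.* Fix $D$. For $j\ge1$, let $V_j=\{h\in\mathcal H:\mathrm{err}_D(h)\le\mathrm{opt}_D+j\Delta\}$. These sets are nonempty and nested.

Call a sample *good* if $|\mathrm{err}_S(h)-\mathrm{err}_D(h)|\le\Delta/2$ for all $h\in\mathcal H$. A sample is good with probability at least $1-\min\{\beta,\rho/8\}$. For a good sample,
$$V_{j-1}\subseteq\hat V\subseteq V_{j+1}.\tag{7}$$

*Accuracy.* On a good sample, (7) and part 4 of Lemma B.1 bound the excess error of the output by $(J+2)\Delta+d\kappa\le\alpha$.

*Replicability.* Put $g_j=\Psi(V_{j+1})-\Psi(V_{j-1})\ge0$. Telescoping gives $\mathbb E_j\,g_j\le2(d+1)(1+\ln N)/J$.

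Fix $j$. By (7), Corollary B.2 and Corollary 5.3, all good samples give the same output, except with probability at most $C\tau^2g_j\log N+\rho/2$ over $r$. This bound also holds when $g_j\ge1$, since it then exceeds $1$. By the choice of $J$, its average over $j$ is at most $3\rho/4$. Two independent samples are both good except with probability $\rho/4$. So two runs disagree with probability at most $\rho$.

*Resources.* The seed has $\log J+O(\log(N/\rho))=O(\log(N/\rho))$ bits, because $\tau\le N$ and $d\le\log N$. Substituting $\log N=O(d\log(d/\alpha))$ here and in $J$, $\Delta$ and $n$ gives the stated bounds. ∎

With unlimited shared randomness, one can replace $\mathrm{Sel}$ by the first element under independent uniform priorities. The failure probability in Corollary 5.3 is then at most $\eta$, and the same proof gives a polynomial sample bound with no factor of $\tau$. The lower bound below is therefore caused by the limit on the seed.

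## Appendix D: Hardness Result

For $d\ge1$ and $M\le\infty$, let $\mathcal X$ consist of the subsets of $[M]$ of size at most $2^{d-1}$. Define
$$\mathcal H_{d,M}=\{h_y:y\in[M]\},\qquad h_y(x)=\mathbb 1[y\in x].$$
An online learner can predict $0$ until its first mistake. At most $2^{d-1}$ hypotheses then remain, and majority voting makes at most $d-1$ further mistakes. Hence $\mathrm{Ldim}(\mathcal H_{d,M})\le d$.

**Theorem D.1.** *Let $\mathbb A$ use $n\ge1$ samples, $b<\infty$ shared random bits, and any amount of private randomness. Suppose that for some $p>0$ and every $D$ realizable by $\mathcal H_{d,M}$,*
$$\Pr\big[\mathbb A(S;r)=\mathbb A(S';r)\ \text{ and }\ \mathrm{err}_D(\mathbb A(S;r))\le1/3\big]\ge p.\tag{8}$$
*Then $n>10^{-5}p^3k^2$ for every positive integer $k\le2^{d-1}$ with $5k+\log^*b<\log^*M$.*

A $(1/3,\beta,\rho)$-replicable learner satisfies (8) with $p=1-\beta-\rho$. In particular, the better-than-$1/2$-replicable learners of Hopkins and Moran satisfy it with $p=1/4$ when $\alpha\le1/3$ and $\beta\le1/4$.

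We first recall the shift graph bound. For $y_1<\dots<y_{K+1}$, call $(y_2,\dots,y_{K+1})$ a *shift* of $(y_1,\dots,y_K)$. A coloring of increasing $K$-tuples is *proper* if no tuple has the same color as one of its shifts.

**Lemma D.2.** *If the increasing $K$-tuples in $[M]$ have a proper coloring with $\chi<\infty$ colors, then $\log^*M\le K-1+\log^*\chi$.*

*Proof.* For $K=1$, all points have different colors, so $M\le\chi$. For $K\ge2$ and a proper coloring $c$, define
$$c'(y_1,\dots,y_{K-1})=\{c(y_1,\dots,y_{K-1},y):y>y_{K-1}\}.$$
The color $c(y_1,\dots,y_K)$ belongs to $c'(y_1,\dots,y_{K-1})$ but not to $c'(y_2,\dots,y_K)$. So $c'$ is proper and has at most $2^\chi$ colors. Induction finishes the proof. ∎

*Proof of Theorem D.1.* Suppose that $n\le10^{-5}p^3k^2$. Then $1\le\sqrt n\le p^{3/2}k/300$, and so $pk\ge300$. Put $m=\lceil2/p\rceil$, so that $m\le3/p\le k/100$.

**Hard Distributions.** For $1\le i\le k$, let
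$$w(i)=\frac2{k+1}\sin^2\frac{\pi i}{k+1},$$
and let $w(i)=0$ for other integers $i$. The vector $\sqrt w$ is a unit eigenvector of the path on $k$ vertices, with eigenvalue $2\cos(\pi/(k+1))$. Hence
$$\sum_iw(i)=1,\qquad\sum_i\sqrt{w(i)w(i+1)}=\cos\frac\pi{k+1}\ge1-\frac{\pi^2}{2k^2}.\tag{9}$$

For an increasing tuple $Y=(y_1,\dots,y_{3k})$, define $D_Y$ as follows. Draw $i\sim w$, and return one of the two labeled examples
$$\big(\{y_i,\dots,y_{i+k-1}\},\,1\big),\qquad\big(\{y_{i+k},\dots,y_{i+2k-1}\},\,0\big)$$
with equal probability. The first set always contains $y_k$, and the second never does. So $D_Y$ is realized by $h_{y_k}$.

If $Y'$ is a shift of $Y$, then (9) gives $\langle\sqrt{D_Y},\sqrt{D_{Y'}}\rangle\ge1-\pi^2/(2k^2)$. This inner product is multiplicative over independent samples, so
$$\big\|\sqrt{D_Y^n}-\sqrt{D_{Y'}^n}\big\|_2\le\pi\sqrt n/k.$$
For a seed $r$ and a function $f$, let $P_{Y,r}(f)=\Pr_{S\sim D_Y^n}[\mathbb A(S;r)=f]$. Apply the triangle inequality in $\ell_2$, with each sample $S$ weighted by $\Pr[\mathbb A(S;r)=f\mid S]\le1$. This gives
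$$\Big|\sqrt{P_{Y,r}(f)}-\sqrt{P_{Y',r}(f)}\Big|\le\pi\sqrt n/k.\tag{10}$$

For $D=D_Y$, the left side of (8) is the average over $r$ of $\sum_fP_{Y,r}(f)^2$, where the sum is over $f$ with error at most $1/3$. We can therefore fix, for each $Y$, a seed $r_Y$ and a function $f_Y$ with
$$\mathrm{err}_{D_Y}(f_Y)\le1/3,\qquad P_{Y,r_Y}(f_Y)\ge p.\tag{11}$$

**A Monochromatic Sequence of Shifts.** For an increasing $4k$-tuple $Z=(z_1,\dots,z_{4k})$ and $0\le g\le m$, write $Z^g=(z_{g+1},\dots,z_{g+3k})$. Color $Z$ by the pair
$$\Big(r_{Z^0},\ \{g\in\{1,\dots,m\}:f_{Z^g}=f_{Z^0}\}\Big).$$
There are at most $2^{b+m}$ colors. We claim that there are $3k+1$ tuples of one color, each a shift of the previous one.

Suppose not. Append to the color of each $Z$ the number of tuples in the longest such sequence ending at $Z$. The result is a proper coloring with at most $3k\,2^{b+m}\le2^{b+k}$ colors. Lemma D.2 then gives
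$$\log^*M\le4k+\log^*(b+k)\le5k+\log^*b,$$
which contradicts the choice of $k$. This proves the claim.

The $3k+1$ tuples are the consecutive blocks of a sequence $y_1<\dots<y_{7k}$. Write $Y_j=(y_{j+1},\dots,y_{j+3k})$ and $f_j=f_{Y_j}$. For $0\le j\le3k$, the seeds $r_{Y_j}$ all equal one seed $r$. On the same range, the set $\{g\in\{1,\dots,m\}:f_{j+g}=f_j\}$ does not depend on $j$.

**Periodicity.** For $0\le j\le m$, (10) and (11) give
$$\sqrt{P_{Y_0,r}(f_j)}\ge\sqrt p-\frac{m\pi\sqrt n}k\ge\sqrt p\,\Big(1-\frac\pi{100}\Big)\ge\sqrt{p/2}.$$
Since $(m+1)p/2>1$, two of $f_0,\dots,f_m$ coincide. Let $g\in\{1,\dots,m\}$ be the difference of their indices. Then $f_{j+g}=f_j$ for every $0\le j\le3k$. In particular, $f=f_0$ has error at most $1/3$ on $D_{Y_j}$ for every multiple $j\le3k$ of $g$.

**Contradiction.** For $0\le j\le4k$, define
$$\varphi(j)=\sum_{i=1}^kw(i)\,f(\{y_{j+i},\dots,y_{j+i+k-1}\})\in[0,1].$$
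By (9) and the Cauchy–Schwarz inequality, $w$ and its translate by one are within $\pi/k$ in total variation. So $|\varphi(j+1)-\varphi(j)|\le\pi/k$.

The error of $f$ on $D_{Y_j}$ is $(1-\varphi(j)+\varphi(j+k))/2$. Thus $\varphi(j)-\varphi(j+k)\ge1/3$ whenever $j\le3k$ is a multiple of $g$. Every $j\le3k$ is within $m$ of such a multiple, and hence
$$\varphi(j)-\varphi(j+k)\ge\frac13-\frac{2\pi m}k>\frac14\qquad(0\le j\le3k).$$
Adding these inequalities for $j=0,k,2k,3k$ gives $\varphi(0)-\varphi(4k)>1$, which is impossible. ∎
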